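# Orthogonal Matching Pursuit with Unmodelled Random Effects: Optimal Screening and Exact Entry Times

Claude

*Autonomous unpublished manuscript*

Screening theory for orthogonal matching pursuit (OMP) assumes independent or weakly dependent observations. This article asks what the unmodified algorithm does when the predictors and errors carry random effects that it is not told about. For Gaussian data with a broad class of dependence structures, including large clusters and long memory, OMP with the extended BIC is screening consistent as soon as $n\beta_{\min}^2/\log d\to\infty$. This is the rate for independent observations. With $m$ large clusters, OMP attains the exact threshold of an oracle that knows the clusters and the variance components. It does so by first selecting irrelevant predictors, which absorb the random effects. A predictor whose coefficient is $\mu>1$ times the threshold enters after a number of steps proportional to $(\sqrt{mn}/\log d)\log\{(\mu+1)/(\mu-1)\}$, with an explicit constant. The rescaled BIC curve converges to the hyperbolic cotangent.

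## 1. Introduction

Variable screening reduces $d\gg n$ candidate predictors to a short list that should contain every relevant one. Xie, Li, Shi and Lu [1] show that the solution path of OMP provides such a list when the observations are independent. They close by noting that many data sets contain random effects, and they suggest a penalized hierarchical likelihood for that case. We ask a prior question: *what happens if the random effects are ignored and OMP is run unchanged?*

There is good reason to expect failure. Suppose that the observations form $m$ clusters and that both the predictors and the errors have cluster effects. Spurious correlations then have size $\sqrt{\log d/m}$ instead of $\sqrt{\log d/n}$. Even least squares on the true model has standard error of order $m^{-1/2}$. The effective sample size appears to be $m$.

We show that the effective sample size of the OMP path is $n$. Theorem 1 proves screening consistency at the optimal rate without any mixing condition. Theorem 2 shows that for large clusters even the constant is optimal. Theorem 3 computes the price, which is a long initial run of irrelevant predictors.

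Section 2 discusses earlier work. Section 3 states the results, Section 4 gives examples, and Section 5 lists open questions. All proofs are in the Appendix.

## 2. Literature Review

Fan and Lv [2] introduced sure independence screening (SIS). Wang [3] proved screening consistency for forward regression with the extended BIC of Chen and Chen [4]. Ing and Lai [5] and Xie et al. [1] treated OMP. The theorem of [1] needs roughly $d_0^6\beta_{\min}^{-12}\log d=o(n)$ and uses order $d_0\beta_{\min}^{-4}$ steps, where $d_0$ is the number of relevant predictors.

The closest work on dependent observations is that of Ing [6]. It assumes that all empirical covariances between predictors and errors are $O(\sqrt{\log d/n})$, which is exactly what large clusters destroy. Sancetta [7] gives prediction bounds for greedy algorithms under dependence. Yousuf [8] studies SIS and a generalized least squares version of it under short memory.

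Methods for mixed models first whiten the data. Li, Cai and Li [9] explain why the ordinary Lasso may be suboptimal for growing clusters, and obtain optimal estimation rates using a proxy covariance built from the known clusters. Ghosh and Thoresen [10] use such a proxy for screening. The projection screener of Wang and Leng [11] in effect whitens with $XX^T$. Our results concern an algorithm with no whitening step.

The idea that irrelevant regressors can stand in for unmodelled structure is not new. Setakis, Stirnadel and Balding [12] found by simulation that null markers protect genetic association tests against population structure. Phillips [13] showed that independent random walks can represent one another. Ye et al. [14] study the shift of the estimation target that clustering induces in high dimensions. To our knowledge, it has not been shown that greedy selection recovers the full sample size in this way, and the entry times have not been computed.

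Our proofs borrow four devices. Lemma 1 is a version of Gluskin's estimate for random polytopes [15]. Coupling OMP with a run on fewer columns goes back to Tropp and Gilbert [16]. The determinant bound on leverages is as in Lai and Wei [17], and the recursion for the reciprocal excess error is standard in greedy approximation [18].

## 3. OMP with Dependent Observations

### 3.1. Model and Technical Conditions

Let

$$y=X\beta+\varepsilon,\qquad \operatorname{Cov}(X_i,X_j)=\Sigma_{ij}K,\qquad \varepsilon\sim N(0,V).\tag{1}$$

The columns $X_1,\dots,X_d\in\mathbb R^n$ are jointly Gaussian, centered and independent of $\varepsilon$. The correlation matrix $\Sigma$ describes dependence between predictors. The $n\times n$ matrices $K$ and $V$ describe dependence between observations. All three are positive definite.

Let $T$ be the support of $\beta$, $d_0=|T|\ge1$, $\beta_{\min}=\min_{j\in T}|\beta_j|$, $L=\log d$ and $\|r\|_K^2=r^TKr$. Unmarked norms are Euclidean or spectral. "Whp" means with probability tending to one. Fix a constant $c>1$. The positive constants $C,c_1,c_2,\dots$ depend only on $c$, and $C$ may change from line to line.

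**Assumption 1 (general dependence).**

- (C1) $I\preceq K\preceq cV$, $\operatorname{tr}V\le cn$ and $\|V\|\le cn/L$.
- (C2) $c^{-1}I\preceq\Sigma\preceq cI$. For $j\in T$, column $j$ of $\Sigma^{-1}$ has $\ell_1$ norm at most $c$.
- (C3) $\|\beta\|\le c$ and $n\beta_{\min}^2/L\to\infty$.
- (C4) $d\ge n^{1+1/c}$.

The $\ell_1$ requirement in (C2) is not imposed in [1], but it holds in all three simulation designs there. Condition (C3) implies $L=o(n)$ and $d_0\le c^2\beta_{\min}^{-2}=o(n/L)$.

**Assumption 2 (random effects and critical signals).**

- (R1) $K=I+ZZ^T$ and $V=I+Z\Theta Z^T$, where $Z$ is $n\times m$ and $m\to\infty$. The eigenvalues of $(m/n)Z^TZ$ and of the covariance matrix $\Theta$ lie in $[1/c,c]$.
- (R2) $\Sigma=I$ and $L/\log n\to\infty$. For $j\in T$, $|\beta_j|=\mu_j\sqrt{2L/n}$ with $\mu_j\le c$.

Unit error variance is only a normalization, since rescaling $y$ leaves the path unchanged. Under (R1) we write

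$$\rho=(n\operatorname{tr}\Theta)^{1/2}\asymp\sqrt{mn}.$$

### 3.2. OMP Algorithm

We use the algorithm of [1]. Start from $S^{(0)}=\emptyset$. Let $H_k$ project onto the columns in $S^{(k)}$, and put $r_k=(I-H_k)y$. For $k<n$, choose $a_{k+1}$ to maximize $|X_i^Tr_k|$ and set $S^{(k+1)}=S^{(k)}\cup\{a_{k+1}\}$. With $M_k=\|X^Tr_k\|_\infty$, the gain of this step is

$$\Omega(k)=\|r_k\|^2-\|r_{k+1}\|^2=\frac{M_k^2}{\|(I-H_k)X_{a_{k+1}}\|^2}.\tag{2}$$

The *entry time* of predictor $j$ is $k_j=\min\{k:j\in S^{(k)}\}$, with $k_j=\infty$ if it never enters. Put $k_{\min}=\max_{j\in T}k_j$. The model $\hat S$ minimizes

$$\operatorname{BIC}(k)=\log(\|r_k\|^2/n)+k(\log n+2L)/n$$

over $k\le k^*$, for any chosen cap $n/L\le k^*<n$. This includes the cap $n/2$ suggested in [1].

### 3.3. Theoretical Properties

The first lemma says that some predictor always responds to the part of the residual that lies in high-variance directions of $K$.

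**Lemma 1.** *Suppose $L\le n$ and $d_0\le n$. Under (C2) and (C4), whp $\|X^Tr\|_\infty\ge c_1\sqrt L\,\|r\|_K$ for all $r\in\mathbb R^n$. Under (R2), whp $\max_{i\notin T}|X_i^Tr|\ge(1-o(1))\sqrt{2L}\,\|r\|_K$ for all $r$.*

For $j\in T$, write $X_j=X_{-j}\gamma+\xi$, where $\xi\sim N(0,\omega K)$ is independent of the other columns $X_{-j}$ and $\omega=1/(\Sigma^{-1})_{jj}$. Define

$$w=\varepsilon+\beta_j\xi,\qquad V_j=V+\omega\beta_j^2K,\qquad z=KV_j^{-1}w.$$

**Lemma 2.** *If $d_0\le n$, then whp, for all $j\in T$ and $k<n$ with $j\notin S^{(k)}$,*

$$|\xi^Tr_k-\omega\beta_jz^Tr_k|\le3\sqrt{\log n}\,\|r_k\|_K.$$

The next lemma shows that OMP cannot stall while a relevant predictor is missing.

**Lemma 3.** *Under (C1)–(C4), whp, for all $j\in T$ and all $k$ with $j\notin S^{(k)}$ and $k+d_0\le c_2n/L$,*

$$M_k\ge c_2\,n\,(k+d_0+\beta_j^{-2})^{-1/2}.$$

**Theorem 1 (screening consistency).** *Under (C1)–(C4), whp $k_j\le C(d_0+\beta_j^{-2})$ for every $j\in T$. In particular $k_{\min}\le C\beta_{\min}^{-2}$. Moreover, whp $\operatorname{BIC}(k)$ is strictly decreasing on $0\le k\le k_{\min}$, so that $P(T\subset\hat S)\to1$.*

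Neither the order of the signal strength nor that of the number of steps can be improved.

**Proposition 1.** *Let $\Sigma=I$, $T=\{j\}$, $\beta_j=b$ and $L/\log n\to\infty$.*

*(a) Let $j$ be uniform on $\{1,\dots,d\}$, and let $b^2\operatorname{tr}(V^{-1}K)\le(2-\delta)L$ for a fixed $\delta>0$. Any rule that keeps at most $n$ predictors misses $j$ whp, even if it knows $b$, $K$ and $V$.*

*(b) Let $K=V=I+(n/m)\Pi$, where $\Pi$ is an orthogonal projection of rank $m$, $m/L\to\infty$ and $m=o(n)$. For a small absolute constant $c_0>0$, take $b^2=c_0L/m$. Then (C1)–(C4) hold, and whp $k_j\ge c_0^2b^{-2}$.*

Under (R1) with $m=o(n)$ we have $\operatorname{tr}(V^{-1}K)=n(1+o(1))$. Part (a) then rules out $\mu_j<1$ for every method. OMP reaches this limit.

**Theorem 2 (oracle threshold).** *Assume (R1), (R2) and $(d_0+m\log n)L=o(n)$. Fix $\delta>0$. There is a deterministic $\bar k=o(n/L)$ such that, whp, every $j\in T$ with $\mu_j\ge1+\delta$ has $k_j\le\bar k$, and every $j\in T$ with $\mu_j\le1-\delta$ has $k_j=\infty$.*

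**Theorem 3 (entry times and the BIC curve).** *Assume (R1), (R2) and $(d_0+m\log n)L=o(\rho)$. Fix $\delta>0$.*

*(a) Uniformly over $j\in T$ with $\mu_j\ge1+\delta$,*

$$k_j=(1+o_P(1))\,\frac{\rho}{4\log d}\,\log\frac{\mu_j+1}{\mu_j-1}.\tag{3}$$

*(b) Let $\hat\sigma^2$ be $1/n$ times the residual sum of squares of $y$ regressed on $Z$. Uniformly for $t$ in compact subsets of $(0,\infty)$,*

$$\frac n\rho\left\{\operatorname{BIC}\Big(\Big\lfloor\frac{t\rho}{2\log d}\Big\rfloor\Big)-\log\hat\sigma^2\right\}\xrightarrow{P}\coth t.\tag{4}$$

*(c) Whp $\hat S$ contains every $j\in T$ with $\mu_j\ge1+\delta$. Also $|\hat S|L/\rho\to\infty$ in probability.*

## 4. Examples

These examples specialize the theorems and involve no simulation.

**Example 1 (random intercepts).** Take $m$ clusters of comparable sizes. Each predictor has a cluster effect of variance $\theta>0$, the error has one of variance $\tau^2>0$, and all individual-level variances equal one. Then (R1) holds with $\rho=\tau\sqrt{mn/\theta}$.

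Let $\Sigma=I$, $m\sim n^{1/2}$, $L\sim n^{1/5}$, $d_0=1$ and $\mu_j=2$. The coefficient has order $n^{-2/5}$, while least squares on the true model has standard error of order $n^{-1/4}$.

Marginal screening fails too. Given $y$, the score $X_j^Ty/\|y\|_K$ is normal with variance at most one and mean $O_P(\sqrt{mL/n})=o_P(1)$. The $d-1$ irrelevant scores are independent standard normals.

OMP nevertheless finds $j$, after $(1+o_P(1))\,\tau(\log3)\,n^{11/20}/(4\sqrt\theta)$ irrelevant selections, and BIC keeps it.

**Example 2 (crossed or nested effects).** Let $K=I+\sum_l\theta_lZ_lZ_l^T$ and $V=I+\sum_l\tau_l^2Z_lZ_l^T$, for a fixed number of membership matrices $Z_l$ and fixed positive variances. Condition (C1) holds whenever every group has $O(n/L)$ members. No balance is needed.

**Example 3 (long memory).** Let $K=V$ be a suitable constant multiple of the covariance matrix of fractionally integrated noise with memory parameter $\vartheta\in(0,1/2)$. Its spectral density is bounded below, and $\|V\|=O(n^{2\vartheta})$. Thus (C1) holds if $L=O(n^{1-2\vartheta})$, and the signal rate required by Theorem 1 does not depend on $\vartheta$.

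## 5. Conclusion and Future Research

In the models studied here, ignoring dependence lengthens the OMP path but does not raise the order of the signal needed for screening. For large clusters it does not even change the constant. The early false selections are what make this possible, so a path truncated at a small multiple of $d_0$ can miss every relevant predictor.

Three questions remain open. The sharp constant is not determined when clusters have fewer than about $\log d\,\log n$ members. Condition (C1) excludes predictors whose variance in some direction is much larger than that of the errors. Finally, our proofs use both normality and a row covariance common to all predictors.

## Appendix: Proofs of Lemmas and Theorems

Put $G=K^{-1/2}X$. Its rows are independent $N(0,\Sigma)$. We use three standard facts.

- **(G1)** [19] For standard Gaussian $g$ and square $Q$, we have $|g^TQg-\operatorname{tr}Q|\le C(\sqrt x\|Q\|_F+x\|Q\|)$ outside probability $2\exp(-x)$. In particular, a $N(0,Q)$ vector has squared norm at most $C(\operatorname{tr}Q+x\|Q\|)$ outside that probability.
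- **(G2)** [20] A 1-Lipschitz function of $g$ exceeds its mean by $x$ with probability at most $\exp(-x^2/2)$. A $p\times q$ standard Gaussian matrix has expected norm at most $\sqrt p+\sqrt q$. If $q\le p$, its singular values lie within $\sqrt q+x$ of $\sqrt p$ outside probability $2\exp(-x^2/2)$.
- **(G3)** [21] Adding an independent vector to a centered Gaussian vector cannot increase the probability of a symmetric convex set.

### Proof of Lemma 1

We must bound $\|G^Tv\|_\infty$ from below for unit vectors $v$. Whp $\max_i\|G_i\|\le C\sqrt n$, so up to an error $o(1)$ it suffices to treat a $1/n$-net with at most $(3n)^n$ points. For fixed $v$ we have $G^Tv\sim N(0,\Sigma)$, and (G3) gives

$$P(\|G^Tv\|_\infty\le x)\le\exp\{-d\,P(|N(0,1)|>x\sqrt c)\}.$$

Take $cx^2=\log(d/n)$, which is at least $L/(1+c)$. For large $n$ the bound is at most $\exp\{-n(d/n)^{1/4}\}$, and a union bound proves the first claim.

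Under (R2), use the $d-d_0$ independent irrelevant columns and $x^2=2(1-\delta)L$. The bound becomes $\exp(-d^{\delta/2})$, which suffices for every fixed $\delta\in(0,1)$. ∎

### Proof of Lemma 2

Gaussian conditioning gives $E(\xi\mid w)=\omega\beta_jz$. Hence $\xi-\omega\beta_jz$ is independent of $(w,X_{-j})$ and has covariance at most $K$.

The response $y=X_{-j}(\beta_{-j}+\beta_j\gamma)+w$ is a function of $(w,X_{-j})$. So is the $k$th residual of OMP run without column $j$, and this residual equals $r_k$ when $j\notin S^{(k)}$. Apply the normal tail bound conditionally on $(w,X_{-j})$ and sum over at most $n^2$ pairs $(j,k)$. ∎

### Proof of Lemma 3

By (G1), whp $\|y\|^2\le Cn$ and $\max_i\|X_i\|^2\le Cn$. By (G2), a union bound and $K\succeq I$, whp every $X_S$ with $|S|\le c_2n/L$ has smallest singular value at least $\sqrt{n/(4c)}$, provided $c_2$ is small. The least squares coefficients on such sets therefore have norm at most $C$.

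Condition (C2) gives $1/c\le\omega\le1$ and $1+\|\gamma\|_1\le c$. Thus, for $j\notin S^{(k)}$,

$$r_k=w+X_{-j}v\quad\text{with}\quad\|v\|_1\le C\sqrt{k+d_0}.$$

Let $\ell=\lceil\Lambda(k+d_0)L\rceil$, where the constant $\Lambda\ge1$ is chosen below and $c_2$ is then taken so small that $\ell\le n/2$. Let $P$ project onto the eigenvectors of $K$ other than the $\ell$ leading ones. Then

$$\|KP\|\le\operatorname{tr}K/\ell\le Cn/\ell,\qquad\operatorname{tr}(KP)\ge n/2.$$

The vector $\zeta=K^{-1/2}z$ has covariance $K^{1/2}V_j^{-1}K^{1/2}\preceq cI$. We claim that whp, for all $j$ and $k$ under consideration,

$$z^TPw\ge\frac n2-Cn\sqrt{L/\ell},\qquad\|X_{-j}^TPz\|_\infty\le Cn\sqrt{L/\ell},\qquad\|(I-P)\zeta\|\le C\sqrt\ell.\tag{A.1}$$

Each bound uses (G1) with $x=4L$, which permits a union bound over $(j,k)$.

- The variable $z^TPw$ is a standard Gaussian quadratic form with matrix $Q=(V_j^{-1/2}K^{1/2})(K^{1/2}P)V_j^{1/2}$. Here $\operatorname{tr}Q=\operatorname{tr}(KP)$, $\|Q\|_F^2\le c\|KP\|\operatorname{tr}V_j\le Cn^2/\ell$, and $\|Q\|^2\le c\|KP\|\|V_j\|\le Cn^2/(\ell L)$.
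- Given $z$, each $X_i^TPz$ with $i\ne j$ is centered normal. Its variance is $\|KP\zeta\|^2\le C\{\operatorname{tr}(K^2P)+L\|KP\|^2\}\le Cn^2/\ell$. Now take a union bound over $i$.
- The projection $I-P$ has rank $\ell\ge L$.

Decompose

$$z^Tr_k=z^TPw+z^TPX_{-j}v+\zeta^T(I-P)K^{1/2}r_k.$$

By (A.1) and Lemma 1,

$$z^Tr_k\ge n/2-Cn\Lambda^{-1/2}-C\sqrt{\Lambda(k+d_0)}\,M_k,$$

where $C$ does not depend on $\Lambda$. Fix $\Lambda$ so that the middle term is at most $n/4$.

On the other hand, $|\xi^Tr_k|\le(1+\|\gamma\|_1)M_k$. Lemmas 1 and 2 therefore give $|z^Tr_k|\le CM_k/|\beta_j|$. Combining the two bounds yields $n/4\le C(|\beta_j|^{-1}+\sqrt{k+d_0})M_k$. ∎

### Proof of Theorem 1

Put $N_j=d_0+\beta_j^{-2}\le C\beta_{\min}^{-2}=o(n/L)$. By (2), Lemma 3 and $\max_i\|X_i\|^2\le Cn$,

$$\Omega(k)\ge\frac{c_3n}{k+N_j}\quad\text{if }j\notin S^{(k)}\text{ and }k+d_0\le c_2n/L.\tag{A.2}$$

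For such $k$, summing over the earlier steps gives $Cn\ge\|y\|^2\ge c_3n\log(1+k/N_j)$. This is impossible when $k$ is a sufficiently large constant multiple of $N_j$. Hence $k_j\le CN_j$.

For $k<k_{\min}$, (A.2) now gives

$$\operatorname{BIC}(k)-\operatorname{BIC}(k+1)\ge\Omega(k)/\|y\|^2-3L/n\ge c_4\beta_{\min}^2-3L/n>0.$$

Since $k_{\min}\le k^*$ for large $n$, the minimizer contains $T$. ∎

### Proof of Proposition 1

(a) Let $P_j$ be the law of $(X,y)$ when $T=\{j\}$. Let $P_0$ make $X$ and $y$ independent with the same marginals, which do not depend on $j$. Let $\theta_i$ be the eigenvalues of $b^2V^{-1}K$. Diagonalizing $K$ and $V$ simultaneously shows that, under $P_j$, the variable $\log(dP_j/dP_0)$ has

$$\text{mean }\ \tfrac12\sum_i\log(1+\theta_i)\le(1-\delta/2)L,\qquad\text{variance }\ \sum_i\frac{\theta_i}{1+\theta_i}\le2L.$$

If $S$ is the retained set, Chebyshev's inequality gives $P_j(j\in S)\le o(1)+d^{1-\delta/4}P_0(j\in S)$. The average over $j$ is at most $o(1)+nd^{-\delta/4}\to0$.

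(b) Conditions (C1)–(C4) are immediate. On the range of $\Pi$, the matrix $\Pi K^{-1/2}[y/\sqrt{1+b^2},\,X_{-j}]$ is $m\times d$ standard Gaussian. For small $c_0$, (G2) shows that whp all its submatrices with at most $1+c_0m/L$ columns have smallest singular value at least $\sqrt m/2$.

If $k\le c_0m/L$ and $j\notin S^{(k)}$, it follows that $\|r_k\|_K\ge(n/m)\|\Pi K^{-1/2}r_k\|\ge n/(2\sqrt m)$. Here $z=y/(1+b^2)$, so Lemma 2 gives

$$|X_j^Tr_k|\le|b|\|y\|^2+3\sqrt{\log n}\,\|r_k\|_K\le\big(C\sqrt{c_0L}+3\sqrt{\log n}\big)\|r_k\|_K.$$

By Lemma 1 this is less than $M_k$ when $c_0$ is small. Thus $k_j\ge c_0m/L=c_0^2b^{-2}$. ∎

### Estimates Common to Theorems 2 and 3

Fix a deterministic scale $R$ with $\rho\le R=o(n)$ and $(d_0+m\log n)L=o(R)$. Fix $\bar t\ge1$, and put

$$h=2L/R,\qquad t_k=kh,\qquad\bar k=\lceil\bar t/h\rceil.$$

Then $h\to0$ and $d_0+m\log n=o(\bar k)$. Unless stated otherwise, error terms hold in probability and uniformly in $k\le\bar k$ and $j\in T$.

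Let $\Pi$ project onto the column space of $Z$. It commutes with $K$ and $V$. Both matrices equal the identity on its kernel and have eigenvalues of order $n/m$ on its range. Define

$$W=(I-\Pi)G,\quad U=\Pi G,\quad e=(I-\Pi)y,\quad u=\Pi K^{-1/2}y,\quad\alpha=G^Te/\sqrt n.$$

Then $X=W+K^{1/2}U$ and $y=e+K^{1/2}u$. We have $y\sim N(0,V+\|\beta\|^2K)$, $n\|\beta\|^2=o(R)$ and $\|Z^TK^{-1}Z-I\|\to0$. Therefore (G1) gives

$$\|e\|^2=n(1+o(1)),\qquad\sqrt n\,\|u\|=\rho(1+o(1)).$$

**Step 1 (bounds over all small sets).** Uniformly over $|S|=k\le\bar k$,

$$\|W_S^TW_S/n-I\|=o(1),\qquad\|\alpha_S\|^2+\|U_S\|^2\le2Lk+o(R).\tag{A.3}$$

The first bound follows from (G2) and a union bound, since $\bar kL+m=o(n)$.

For the second, first let $S\cap T=\emptyset$ and condition on $y$. The quantity $(\|G_S^Te\|^2/\|e\|^2+\|U_S\|^2)^{1/2}$ is 1-Lipschitz in $G_S$, because $\Pi e=0$. Its mean is at most $2\sqrt k+\sqrt m$. By a union bound over $d^k$ sets, it is at most

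$$2\sqrt k+\sqrt m+\sqrt{2k(L+\log n)}$$

outside probability $n^{-k}$. Squaring gives the claim for these sets.

The relevant columns add only $o(R)$. Indeed, $\|U_T\|^2=O(m+d_0)$. Also $W_j$ equals $\beta_je/(1+\|\beta\|^2)$ plus a centered Gaussian vector independent of $e$ with covariance at most $I$. Hence $E\|\alpha_T\|^2\le C(n\|\beta\|^2+d_0)=o(R)$.

**Step 2 (normal equations).** Let $S=S^{(k)}$ and $E=W_S^TW_S/n$, and let $\nu/\sqrt n$ be the least squares coefficient vector on $S$. Put

$$\lambda=n^{-1/2}\Pi K^{1/2}r_k,\qquad s_k=\|\lambda\|,\qquad\Gamma=U_SE^{-1}U_S^T+nK^{-1}\Pi.$$

The number $s_k$ measures the random effect that is still unabsorbed. The definition of $\lambda$ and the equation $X_S^Tr_k=0$ read

$$\sqrt n\,u=U_S\nu+nK^{-1}\lambda,\qquad E\nu=\alpha_S+U_S^T\lambda.$$

Also $\|r_k\|^2=\|e\|^2-2\alpha_S^T\nu+\nu^TE\nu+n\lambda^TK^{-1}\lambda$. Eliminating $\nu$ gives

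$$\Gamma\lambda=\sqrt n\,u-U_SE^{-1}\alpha_S,\qquad\|r_k\|^2=\|e\|^2-\alpha_S^TE^{-1}\alpha_S+\lambda^T\Gamma\lambda.\tag{A.4}$$

By (A.3), $\|(I-\Pi)r_k-e\|^2=\nu^TE\nu=O(R)(1+s_k^2)$. Since $R=o(n)$, the unit vector $p_k=K^{1/2}r_k/\|r_k\|_K$ satisfies

$$\|r_k\|_K^2=n(1+s_k^2)(1+o(1)),\qquad\Big\|p_k-\frac{e/\sqrt n+\lambda}{\sqrt{1+s_k^2}}\Big\|=o(1).\tag{A.5}$$

**Step 3 (direction of the selected column).** For $i\notin T$, let $F_{ik}$ be the span of $e$, $u$ and the vector $p_k$ computed without column $i$. This space is independent of $G_i$ and has dimension at most three. By the $\chi^2_3$ tail bound, whp the projection of $G_i$ onto $F_{ik}$ has squared norm at most $2L+4\log n$ for all $i$ and $k$.

If $i\notin S^{(k)}$, then $F_{ik}$ contains the actual $p_k$. Together with Lemma 1, this gives

$$\max_{i\notin T}|G_i^Tp_k|=\sqrt{2L}\,(1+o(1)).\tag{A.6}$$

If $i=a_{k+1}\notin T$, the projection must therefore equal $\pm\sqrt{2L}\,p_k+o(\sqrt L)$. By (A.5),

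$$\frac{\alpha_i^2}{2L}=\frac1{1+s_k^2}+o(1),\qquad\frac{|\alpha_i\,U_i^Tu|}{2L\|u\|}\le\frac{s_k}{1+s_k^2}+o(1).$$

Define

$$A_k=h\sum_{l<k}\frac1{1+s_l^2},\qquad B_k=t_k-A_k,\qquad D_k=1-h\sum_{l<k}\frac{s_l}{1+s_l^2},$$

and put $\phi_k=(\|r_k\|^2-\|e\|^2)/R$ and $\psi_k=\lambda^T\Gamma\lambda/R$.

Sum the last estimates along the path. The relevant columns are negligible by Step 1 and $hd_0\to0$. We get $\|\alpha_S\|^2/R=A_k+o(1)$ and $|u^TU_S\alpha_S|/(R\|u\|)\le1-D_k+o(1)$. Now (A.3) and (A.4) give

$$\begin{gathered}\max(\phi_k,0)\le\psi_k=\phi_k+A_k+o(1),\qquad\|\Gamma\|/R\le B_k+o(1),\\ \rho/R-1+D_k-o(1)\le\|\Gamma\lambda\|/R\le\rho/R+t_k+o(1).\end{gathered}\tag{A.7}$$

**Step 4 (gain at most steps).** Put $q_k=\|(I-H_k)X_{a_{k+1}}\|^2/n$. For $S=S^{(\bar k)}$ we have

$$X_S^TX_S/n=E+U_S^TKU_S/n.$$

The last term is positive semidefinite, with rank at most $m$ and norm $O(R/m)=o(n)$. Consequently

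$$\min_{k<\bar k}q_k\ge1-o(1),\qquad\prod_{k<\bar k}q_k=\det(X_S^TX_S/n)\le(1+o(1))^{\bar k}n^m.$$

Since $m\log n=o(\bar k)$, we have $q_k\le1+o(1)$ for all but $o(\bar k)$ steps. Call these steps *regular*. By (2), (A.5) and (A.6),

$$\phi_k-\phi_{k+1}\ge(1-o(1))\,h(1+s_k^2)\quad\text{at regular steps}.\tag{A.8}$$

At the other steps $\phi_k$ still does not increase.

Fix $\tau\in(0,1/4]$ and put $k(\tau)=\lfloor\tau/h\rfloor$. For $k\le k(\tau)$, (A.7) gives $\phi_k\le\psi_k\le s_k(\rho/R+\tau+o(1))$. As long as $\phi_{k+1}>0$, each regular step thus increases $1/\phi_k$ by at least

$$(\phi_k-\phi_{k+1})/\phi_k^2\ge(1-o(1))\,h\,(\rho/R+\tau)^{-2}.$$

Summing shows that

$$\phi_{k(\tau)}\le(\rho/R+\tau)^2/\tau+o(1).\tag{A.9}$$

**Step 5 (score of a missing predictor).** In Lemma 2 we now have $\xi=X_j$ and $\omega=1$. Put $\zeta=K^{-1/2}z$. Then $(I-\Pi)\zeta=(e-W_{T\setminus j}\beta_{T\setminus j})/(1+\beta_j^2)$, and $\|\Pi\zeta\|^2=O(m+\log n)$ by (G1). By (A.3), $\|\zeta-e\|=o(\sqrt n)$. Lemma 2 therefore gives, uniformly over *all* $k<n$ with $j\notin S^{(k)}$,

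$$|G_j^Tp_k|/\sqrt{2L}=\mu_j|e^Tp_k|/\sqrt n+o(1).\tag{A.10}$$

For $k\le\bar k$, (A.5) shows that the right side is $\mu_j(1+s_k^2)^{-1/2}+o(1)$. Comparison with (A.6) gives two rules, valid whp for each fixed $\delta'>0$.

- **(E1)** If $\mu_j(1+s_k^2)^{-1/2}\le1-\delta'$, then $a_{k+1}\ne j$.
- **(E2)** If $\mu_j(1+s_k^2)^{-1/2}\ge1+\delta'$ for more than $d_0$ values of $k<k'\le\bar k$, then $k_j\le k'$.

To see (E2), note that each such step selects a relevant predictor as long as $j$ is missing.

### Proof of Theorem 2

Choose $R$ as above with $\rho=o(R)$, and take $\bar t=1$. Then $\bar k=o(n/L)$.

If $\mu_j\le1-\delta$, the right side of (A.10) is at most $1-\delta+o(1)$ along the entire path. By Lemma 1, $j$ never enters.

Next, (A.9) gives $\phi_{k(\tau)}\le\tau+o(1)$, and (A.7) gives $\phi_{\bar k}\ge-1-o(1)$. Summing (A.8) over the regular steps in $[k(\tau),\bar k)$ yields $h\sum s_k^2\le2\tau+o(1)$. Hence at least $\bar k/5$ steps have $s_k^2\le4\tau$. Choose $\tau$ with $1+4\tau<(1+\delta)^2$ and apply (E2). ∎

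### Proof of Theorem 3

Take $R=\rho$. Choose a positive deterministic $\eta=\eta_n\to0$ that whp bounds the error terms in (A.7) and (A.8), and for which at most $\eta/h$ steps are irregular. Stages 1 and 2 are deterministic and apply to any sequence of outcomes in these events.

Put $x_k=\phi_k+A_k+2\eta$ and $b_k=B_k+\eta$. Since $\|\Gamma\lambda\|^2\le\|\Gamma\|\,\lambda^T\Gamma\lambda\le\|\Gamma\|^2s_k^2$, (A.7) implies

$$\eta\le x_k\le s_k^2b_k+3\eta,\qquad\min\{\sqrt{x_kb_k},\,s_kb_k\}\ge D_k-\eta.\tag{A.11}$$

**Stage 1 (a Lyapunov function).** Define

$$J_k=\sqrt{x_kb_k}-D_k\ge-\eta,\qquad\kappa_k=\sqrt{x_k/b_k}.$$

Fix $\tau\in(0,1/4]$. At $k=k(\tau)$, (A.9) gives $x_k\le(1+\tau)^2/\tau+\tau+o(1)$. Also $b_k\le\tau+\eta$ and $D_k\ge1-\tau/2$. Thus $J_{k(\tau)}\le3\tau$ for large $n$.

By (A.11), $b_{k(\tau)}$ is bounded below by a positive constant depending on $\tau$. The sequence $b_k$ increases, and $x_k$ increases by at most $h$ per step. So on $k(\tau)\le k\le\bar k$ we have

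$$\kappa_k=O(1),\qquad1/\kappa_k=O(\eta^{-1/2}),\qquad\kappa_k\le s_k+o(1).$$

Write $\Delta$ for forward differences. The inequality $2\sqrt{x_{k+1}b_{k+1}}\le x_{k+1}/\kappa_k+\kappa_kb_{k+1}$ gives

$$\Delta J_k\le\frac{\Delta x_k}{2\kappa_k}+\frac h{1+s_k^2}\Big(\frac{\kappa_ks_k^2}2+s_k\Big).$$

The irregular steps therefore increase $J$ by $O(\sqrt\eta)$ in total. At a regular step, (A.8) gives

$$\Delta x_k\le-(1-\eta)\,h\,\frac{2s_k^2+s_k^4}{1+s_k^2}+\eta h.$$

Hence $\Delta J_k\le-hf\big(s_k,\kappa_k/(1-\eta)\big)+O(h\sqrt\eta)$, where

$$f(s,\kappa)=\frac1{1+s^2}\Big(\frac{2s^2+s^4}{2\kappa}-\frac{\kappa s^2}2-s\Big)=(s-\kappa)\,\frac{s(2+s^2+s\kappa)}{2\kappa(1+s^2)}.$$

The last fraction is at least $1/2$ when $s\ge\kappa$, and at most $1$ when $s\le\kappa$. Since $\kappa_k\le s_k+o(1)$, each regular step has $\Delta J_k\le-\frac h2|s_k-\kappa_k|+o(h)$. Summing gives

$$J_k+\frac h2\sum_{\substack{k(\tau)\le l<k\\ l\text{ regular}}}|s_l-\kappa_l|\le3\tau+o(1).$$

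Here $\tau$ can be arbitrarily small, and $J_k\ge-\eta$. Consequently, for times $t_k$ in any fixed compact subinterval of $(0,\bar t\,]$,

$$J_k=o(1),\qquad\kappa_k=\frac{D_k+J_k}{b_k}=\frac{D_k}{B_k}+o(1),\qquad h\sum_{l\text{ regular}}\Big|s_l-\frac{D_l}{B_l}\Big|=o(1).\tag{A.12}$$

**Stage 2 (the limiting equations).** The linear interpolations of $(B_k,D_k)$ on the grid $t_k$ are uniformly Lipschitz. Let $(B,D)$ be a subsequential uniform limit. Then $B(0)=0$, $D(0)=1$, and $B>0$ on $(0,\bar t\,]$ by Stage 1.

The functions $s^2/(1+s^2)$ and $s/(1+s^2)$ are bounded and Lipschitz. Thus (A.12) and the definitions of $B_k$ and $D_k$ give, for $t>0$,

$$B'=\frac{D^2}{B^2+D^2},\qquad D'=-\frac{BD}{B^2+D^2}.$$

It follows that $B^2+D^2\equiv1$, and then that $B'=1-B^2$. Hence

$$B(t)=\tanh t,\qquad D(t)=1/\cosh t.$$

The limit is unique, so the whole sequence converges.

**Stage 3 (conclusions).** The bound $s_kb_k\ge D_k-\eta$ in (A.11) now gives

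$$(1+s_k^2)^{-1/2}\le\tanh t_k+o(1)\quad\text{for every }k\le\bar k.$$

By (A.12), equality holds up to $o(1)$ for all but $o(\bar k)$ steps.

Let $t_j^*=\operatorname{artanh}(1/\mu_j)$. For $1+\delta\le\mu_j\le c$, these times lie in a fixed compact subset of $(0,\infty)$. Take $\bar t$ beyond that set, and fix a small $\tau>0$. By (E1), $j$ does not enter before time $t_j^*-\tau$. The interval $[t_j^*+\tau/2,\,t_j^*+\tau]$ contains order $\bar k\gg d_0$ steps, so by (E2), $j$ enters by time $t_j^*+\tau+h$. Thus $hk_j-t_j^*\to0$ uniformly, which is (3).

For $t_k$ bounded away from zero,

$$\phi_k=x_k-A_k+o(1)=D_k^2/B_k+B_k-t_k+o(1)=\coth t_k-t_k+o(1).$$

Since $n\hat\sigma^2=\|e\|^2$, $\rho=o(n)$ and $\log n=o(L)$, the left side of (4) equals $\phi_k+t_k+o(1)$. This proves (b).

Finally, for $t_k\le\tau$, monotonicity of $\|r_k\|$ bounds the rescaled BIC below by $\coth\tau-\tau-o(1)$, which is large for small $\tau$. The function $\coth$ is strictly decreasing, and $hk^*\to\infty$. So for each fixed $t$, whp the BIC at time $t+1$ is smaller than all its values on $[0,t]$. Hence $h|\hat S|\to\infty$ in probability, and (c) follows from (a). ∎
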